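# Optimal Sample Complexity of Conditional Stochastic Optimization with Long-Range Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Stochastic Optimization (CSO) uses data at two levels: a sequence of contexts and, for each context, a stream of inner samples. When both levels are geometrically β-mixing, Wang et al. (2024) give a uniform deviation bound for the Sample Average Approximation (SAA), with sample complexity $\tilde O(d/\varepsilon^4)$. We prove a deviation bound for a median multilevel version of SAA that lowers this to $\tilde O(d/\varepsilon^2)$. The bound also covers arbitrary polynomial mixing rates, $k^{-a}$ at the outer level and $k^{-b}$ at the inner level. Whenever $\min\{a,b\}<1$, we determine the minimax sample complexity up to a constant, jointly in the dimension $d$, the accuracy $\varepsilon$ and the failure probability $\alpha$. For $a,b<1$ it is

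$$\Big(d+\log\frac1\alpha\Big)\varepsilon^{-1-1/a}+\alpha^{-1/a}+\Big(d\log\frac1\varepsilon+\log\frac1\alpha\Big)\varepsilon^{-1-1/b}.$$

The costs of the two kinds of dependence therefore add, whereas plain SAA pays their product. For $a,b\ge1$, our upper and lower bounds agree up to logarithmic factors.

## 1. Introduction

We consider the CSO problem

$$F^\star=\min_{x\in\mathbb X}F(x),\qquad F(x)=\mathbb E_\xi\big[f_\xi\big(\mathbb E_{\eta|\xi}[g_\eta(x,\xi)]\big)\big],\tag{1}$$

where $\mathbb X\subset\mathbb R^d$, and $f_\xi:\mathbb R^m\to\mathbb R$ and $g_\eta(\cdot,\xi):\mathbb X\to\mathbb R^m$ are bounded and Lipschitz. The distributions are unknown. One observes a time series of contexts $\xi_i$ and, for each context, a time series $\eta_{i1},\eta_{i2},\dots$. The question is how many observations are needed to find an $\varepsilon$-optimal point, meaning a point $\hat x$ with $F(\hat x)\le F^\star+\varepsilon$.

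Wang et al. (2024, Theorems 6.4 and 8.1) obtain the bound $\tilde O(d/\varepsilon^4)$ under geometric mixing. This leaves open whether fewer samples suffice, and what happens when dependence decays slowly. To describe the answers, put

$$\Lambda_\gamma(\varepsilon)=\begin{cases}\varepsilon^{-1-1/\gamma},&0<\gamma<1,\\ \varepsilon^{-2}\log(1/\varepsilon),&\gamma=1,\\ \varepsilon^{-2},&\gamma>1,\end{cases}\qquad 
\Gamma_b(\varepsilon)=\begin{cases}\Lambda_b(\varepsilon),&b<1,\\ \Lambda_b(\varepsilon)\log^2(1/\varepsilon),&b\ge1.\end{cases}$$

Our contributions are the following.

- We prove a uniform deviation bound for all mixing exponents $a,b>0$ (Theorem 6.4). It requires no smoothness or convexity and does not depend on $m$.
- We deduce that a constant multiple of
$$\mathcal T=\Big(d+\log\frac1\alpha\Big)\Lambda_a(\varepsilon)+\alpha^{-1/a}+\Big(d\log\frac1\varepsilon+\log\frac1\alpha\Big)\Gamma_b(\varepsilon)\tag{2}$$
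samples suffices (Theorem 8.1). Under geometric mixing and at fixed confidence, the cost is $O(d\varepsilon^{-2}\log^3(1/\varepsilon))$.
- We show that (2) is optimal up to a constant whenever $\min\{a,b\}<1$, even among methods that sample adaptively (Theorem 8.2).
- For $b<1$, we show that plain SAA needs at least order $d\Lambda_a(\varepsilon)\Lambda_b(\varepsilon)$ samples. We also show that no method avoids the exponent $1+1/b$ for the square loss (Proposition 8.3).

## 2. Related Work

For independent data, Hu et al. (2020) proved the $\tilde O(d/\varepsilon^4)$ bound for SAA. Wang et al. (2024), the closest work to ours, carried it over to geometric mixing. We do not use their theorems in our proofs.

Multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) has been applied to CSO gradients (Hu et al., 2021; Goda & Kitade, 2023) and to SAA (Sinha & Chakrabarty, 2024). Şen et al. (2026) obtain uniform accuracy for Lipschitz integrands with $\varepsilon^{-2}$ samples, up to logarithms. These results use independent sampling, and we claim no improvement in that case. Wang & Wang (2022) treat nested expectations with inner Markov chains that the user can simulate. Lower bounds for adaptive sampling of independent inner draws appear in Lee & Valiant (2021) and Nguyen (2026). We know of no earlier minimax result for CSO with slowly mixing inner samples.

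For a single level of data, coupling combined with chaining is classical (Yu, 1994; Doukhan et al., 1995). The rate $N^{-a/(1+a)}$ that corresponds to $\Lambda_a$ for $a<1$ appears in the maximal inequalities of Deb & Mukherjee (2024). Our estimate (A2) is of Fuk–Nagaev type (Rio, 2017).

Median-of-means estimators for mixing data are studied by Lerasle & Oliveira (2011) and Lovas & Tukora (2026). Our use of bounded differences to count inaccurate blocks uniformly follows Lugosi & Mendelson (2019) and Lecué & Lerasle (2020). Puchkin et al. (2023) take medians to lighten tails before clipping. Our hard instances use the infinite-server model of long memory (Cox, 1984).

The new parts are a multilevel construction that loses no logarithm under long memory, its combination with dependent contexts at additive cost, and the matching lower bound for the nested problem.

## 3. Motivating Applications

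**Systems observed in equilibrium.** Let $\xi$ be an operating regime and let $\eta_1,\eta_2,\dots$ be a record of a queue or network in that regime. A nonlinear penalty on steady-state performance, averaged over regimes, has the form (1). Heavy-tailed busy periods can make the record mix only polynomially.

**Risk-averse portfolio optimization.** In the example of Wang et al. (2024), contexts correspond to months and inner samples to daily returns. Dependence occurs on both time scales and need not decay at the same rate on each. This is why we use two exponents.

## 4. Sample Average Approximation

Call $W_i=(\xi_i,\eta_{i1},\eta_{i2},\dots)$ the $i$-th *row*. A method reads $\xi_1,\dots,\xi_N$ and the first $M_i\ge0$ inner samples of each row $i\le N$. Its *cost* is $N+\sum_iM_i$, so waiting for a series to decorrelate is paid for. Plain SAA takes $M_i=M$ and minimizes

$$\frac1N\sum_{i=1}^Nf_{\xi_i}\Big(\frac1M\sum_{j=1}^Mg_{\eta_{ij}}(x,\xi_i)\Big).\tag{3}$$

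We replace (3) by the following estimator.

**Levels.** Fix $\varepsilon\in(0,1/4]$ and the inner exponent $b$. Let
$$s=\min\{b,1\},\qquad L=\lceil\log_2\Lambda_b(\varepsilon)\rceil,\qquad u_l=2^{l-L}\quad(0\le l\le L).$$
Level $l$ is *low* if $u_l\le\varepsilon$, and *high* otherwise. In particular, level $0$ is low. Define

$$(t_l,w_l)=\begin{cases}\big(2,\ (u_l/\varepsilon)^{(1-s)/8}\big),&l\text{ low},\\ \big(\varepsilon u_l^{-3/4},\ u_l^{(1-s)/8}\big),&l\text{ high},\end{cases}\qquad \bar w=\sum_{l=0}^Lw_l,\qquad n_l=\Big\lceil\frac{\bar w w_l}{u_l}\Big\rceil .$$

**Within a row.** Consider the three windows of inner indices
$$(0,2^l],\qquad(2\cdot2^l,3\cdot2^l],\qquad(4\cdot2^l,5\cdot2^l].$$
On each window, average $g_{\eta_j}(x,\xi)$ and apply $f_\xi$. Let $Y_l(x,W)$ be the median of the three results. Set

$$Z_0=Y_0,\qquad Z_l=\operatorname{med}\{Z_{l-1}-t_l,\ Y_l,\ Z_{l-1}+t_l\}.$$

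Thus $Z_l$ moves from $Z_{l-1}$ towards $Y_l$ by at most $t_l$. Put $\Delta_0=Z_0$ and $\Delta_l=Z_l-Z_{l-1}$. The function $\Delta_l(\cdot,W)$ uses only the first $5\cdot2^l$ inner samples.

**Across rows.** Take $N=64rn$ rows, divided into $64r$ *blocks* of $n$ consecutive rows. To form a *replicate*, choose one block uniformly at random. Draw indices $I_{lk}$ independently and uniformly from that block, and put

$$R(x)=\sum_{l=0}^L\frac1{n_l}\sum_{k=1}^{n_l}\Delta_l(x,W_{I_{lk}}).$$

Repeat these random choices independently an odd number $H$ of times, on the same data. The *median multilevel SAA* is

$$\widehat F(x)=\operatorname{med}\{R_1(x),\dots,R_H(x)\},\qquad \hat x\in\arg\min_{x\in\mathbb X}\widehat F(x).\tag{4}$$

## 5. Preliminaries

All random elements take values in Polish spaces, and $\|\cdot\|$ is the Euclidean norm. Constants $c,C>0$ may change between lines. They depend only on the parameters $a,b,A,B$ of Assumption 6.1. Write $V_\gamma(q)=\sum_{k=1}^qk^{-\gamma}$. For $0<\rho\le1$, any subset of the unit ball has a $\rho$-net of size at most $(3/\rho)^d$.

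**Definition 5.1 (β-mixing).** Let $\beta(X,Y)=\sup_E|P_{X,Y}(E)-(P_X\otimes P_Y)(E)|$. The mixing coefficients of a sequence $(X_i)$ are
$$\beta(k)=\sup_j\beta\big((X_i)_{i\le j},(X_i)_{i\ge j+k}\big).$$

If the $X_i$ are centered vectors with $\|X_i\|\le\kappa$, the definition gives $|\mathbb E\langle X_i,X_{i+k}\rangle|\le2\kappa^2\beta(k)$. Hence, when $\beta(k)\le Ck^{-\gamma}$,

$$\mathbb E\|X_1+\dots+X_q\|^2\le C\kappa^2qV_\gamma(q).\tag{5}$$

We use three standard tools.

**Coupling** (Berbee, 1979; Doukhan et al., 1995). Given $X_1,\dots,X_J$, on an extended probability space there are independent $X_1^*,\dots,X_J^*$ such that $X_j^*$ has the law of $X_j$ and
$$\mathbb P(X_j^*\ne X_j)\le\beta\big((X_1,\dots,X_{j-1}),X_j\big).$$
We apply this separately to the odd and the even pieces of a sequence cut into pieces of length $q$, the last possibly shorter. Each piece then changes with probability at most $\beta(q)$.

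**Bernstein's maximal inequality** (Boucheron et al., 2013, Chapter 2). Suppose each of $S_1,\dots,S_J$ is a sum of independent centered terms bounded by $\kappa$, with total variance at most $v$. Then
$$\mathbb E\max_j|S_j|\le C\big(\sqrt{v\log(2J)}+\kappa\log(2J)\big).$$

**Bounded differences** (Boucheron et al., 2013, Chapter 6). Suppose $\Psi$ is a function of $r$ independent arguments and changes by at most $1$ when one argument changes. Then $\mathbb P(\Psi>\mathbb E\Psi+y)\le e^{-2y^2/r}$ for $y>0$.

## 6. Probability Deviation Bound

**Assumption 6.1.** Fix $a,b>0$ and $A,B\ge1$.

(a) $\mathbb X$ is a compact subset of the unit ball. The maps $f$ and $g$ are jointly Borel. Each $f_\xi$ and each $g_\eta(\cdot,\xi)$ is 1-Lipschitz and bounded in norm by $1$.

(b) The rows $(W_i)$ are stationary, with mixing coefficients $\beta_{\rm out}(k)\le Ak^{-a}$.

(c) Given $\xi_1=\xi$, the stream $(\eta_{1j})_j$ is stationary with marginal $\mathbb P(\eta\mid\xi)$, and its mixing coefficients are at most $Bk^{-b}$.

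Part (a) is Assumption 6.3 of Wang et al. (2024) after rescaling. In their notation, the rescaling divides $\varepsilon$ by $\max\{M_f,L_fM_g,L_fL_gD_{\mathbb X}\}$.

Part (b) concerns whole rows, which is how outer mixing is used in their proof. If the streams are generated independently, each from its own context, then $\beta_{\rm out}$ is just the mixing coefficient of $(\xi_i)$. We do not require such independence. Geometric mixing implies (b) and (c) with $a=b=2$.

The first lemma handles inner dependence.

**Lemma 6.2.** *Under Assumption 6.1, let $G(x,W)=\sum_l\Delta_l(x,W)^2/n_l$. The functions $Z_L$ and $G/(8\varepsilon)$ are bounded by $1$ and are 1-Lipschitz in $x$. For every $x$,*
$$|\mathbb EZ_L(x,W)-F(x)|\le C\varepsilon,\qquad \mathbb EG(x,W)\le C\varepsilon^2 .$$
*Moreover, $\sum_ln_l2^l\le C\Gamma_b(\varepsilon)$.*

The second lemma handles outer dependence.

**Lemma 6.3.** *Under Assumption 6.1, let $h(x,W)$ be Borel, bounded by $1$ and 1-Lipschitz in $x$. Suppose $rn\ge(d+r)\Lambda_a(\varepsilon)$. With probability at least*
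$$1-C\big(e^{-cr}+\beta_{\rm out}(n)^2+\beta_{\rm out}(rn)\big),$$
*the following holds for every $x\in\mathbb X$: the block average of $h(x,\cdot)$ is within $C\varepsilon$ of $\mathbb Eh(x,W)$ on at least $15/16$ of the blocks.*

**Theorem 6.4 (Deviation bound).** *Under Assumption 6.1, let $\varepsilon\in(0,1/4]$ and $rn\ge(d+r)\Lambda_a(\varepsilon)$. The estimator (4) costs at most $64rn+CH\Gamma_b(\varepsilon)$. There is a constant $C_0=C_0(a,b,A,B)\ge1$ such that*

$$\mathbb P\Big(\sup_{x\in\mathbb X}|\widehat F(x)-F(x)|>C_0\varepsilon\Big)\le\tau,$$

*where*
$$\tau=\varepsilon^{-3d}e^{-H/8}+C\big(e^{-cr}+\beta_{\rm out}(n)^2+\beta_{\rm out}(rn)\big).$$

The reason for the construction is clearest when $b<1$. An inner average of length $M$ has typical error at most of order $M^{-b/(1+b)}$. Its variance, however, can be of order $M^{-b}$, because the stream may remain in an atypical state for the whole window. Inserting this variance into the usual multilevel cost formula gives $\varepsilon^{-(1-b)}\Lambda_b(\varepsilon)$, which is polynomially too large.

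The median of three separated windows squares the tail probability, up to a mixing term. The clipping limits the effect of that term. Because the clipping is recursive, $Z_L$ stays 1-Lipschitz, so the outer analysis loses no logarithm. The full proofs are in Appendix A.

**Corollary 6.5 (Near-optimal solution).** *Under the conditions of Theorem 6.4, $\mathbb P(F(\hat x)-F^\star>2C_0\varepsilon)\le\tau$.*

## 7. Performance Guarantee

The fitted value $\widehat F^\star=\widehat F(\hat x)$ also bounds the out-of-sample risk $F(\hat x)$.

**Corollary 7.1 (Finite sample guarantee and consistency).** *Under the conditions of Theorem 6.4, with probability at least $1-\tau$,*
$$F(\hat x)\le\widehat F^\star+C_0\varepsilon\qquad\text{and}\qquad|\widehat F^\star-F^\star|\le C_0\varepsilon .$$
*Along any sequence of such estimators with $\varepsilon_k\to0$ and $\sum_k\tau_k<\infty$, almost surely $\widehat F_k^\star\to F^\star$ and $\operatorname{dist}(\hat x_k,\arg\min F)\to0$.*

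## 8. Sample Complexity

Let $T^\star(d,\varepsilon,\alpha)$ be the least $T$ for which some method of cost at most $T$ returns an $\varepsilon$-optimal point with probability at least $1-\alpha$, on every instance satisfying Assumption 6.1. The method knows $\mathbb X,f,g,a,b,A,B$, but not the law of the data. It may randomize, and it may decide adaptively which series to read next.

**Theorem 8.1 (Sample complexity).** *Let $\varepsilon,\alpha\in(0,1/4]$. With suitable parameters, (4) returns an $\varepsilon$-optimal point with probability at least $1-\alpha$ at cost at most $C\mathcal T$, where $\mathcal T$ is given by (2). If both levels mix geometrically, the cost can be taken to be*
$$O\Big(\big(d\log\tfrac1\varepsilon+\log\tfrac1\alpha\big)\varepsilon^{-2}\log^2\tfrac1\varepsilon+\log^2\tfrac1\alpha\Big),$$
*with a constant depending only on the geometric mixing bounds.*

For comparison, the bound of Wang et al. (2024) is at least of order $(d\log\frac1\varepsilon+\log\frac1\alpha)\varepsilon^{-4}$. Our additional term $\log^2(1/\alpha)$ can exceed this only if $\alpha<\exp(-\varepsilon^{-4})$.

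**Theorem 8.2 (Optimality).** *There are $c,\varepsilon_0>0$, depending only on $a$ and $b$, such that for all $d\ge1$, $\varepsilon\le\varepsilon_0$ and $\alpha\le1/4$,*
$$T^\star\ge c\Big[\Big(d+\log\frac1\alpha\Big)\Lambda_a(\varepsilon)+\alpha^{-1/a}+\mathbb I_{\{b<1\}}\Big(d\log\frac1\varepsilon+\log\frac1\alpha\Big)\Lambda_b(\varepsilon)\Big].$$
*Consequently, $c\mathcal T\le T^\star\le C\mathcal T$ whenever $\min\{a,b\}<1$. For $a,b\ge1$, the bounds differ by a factor $O(\log^4(1/\varepsilon))$, and by $O(\log^3(1/\varepsilon))$ if $b>1$.*

The last result shows that a change of estimator was necessary, and that smoothness of $f$ does not improve the exponent.

**Proposition 8.3.** *Let $b<1$, $\varepsilon\le\varepsilon_0$ and $\alpha\le1/4$.*

*(i) If plain SAA (3) is $\varepsilon$-optimal with probability at least $3/4$ on every instance, then $NM\ge c\,d\,\Lambda_a(\varepsilon)\Lambda_b(\varepsilon)$.*

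*(ii) Even with independent rows, $m=1$ and $f_\xi(y)=y^2/2$ on $[-1,1]$, every method needs cost at least $c(d+\log(1/\alpha))\Lambda_b(\varepsilon)$.*

For example, take $a=b=1/2$ and fixed confidence. Plain SAA needs at least order $d\varepsilon^{-6}$ samples, while the minimax complexity is $\Theta(d\varepsilon^{-3}\log(1/\varepsilon))$.

## 9. Conclusion

For mixing exponents above one, CSO can be solved at fixed confidence with $\tilde O(d/\varepsilon^2)$ dependent samples. If either exponent is below one, the power of $\varepsilon$ changes, and (2) is the exact order of the minimax cost.

Three limitations remain. A logarithmic gap is left when $a,b\ge1$. The estimator uses known bounds on the mixing rates. Finally, the results count samples only: $\widehat F$ need not be convex, and we make no claim about the time needed to minimize it.

## A. Proof of Main Results

### A.1. Upper bounds

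**Proof of Lemma 6.2.** A median of 1-Lipschitz functions is 1-Lipschitz, and $Z_l$ lies between $Z_{l-1}$ and $Y_l$. By induction, every $Z_l$ is 1-Lipschitz with values in $[-1,1]$. Hence $\Delta_l$ is 2-Lipschitz, and $|\Delta_l|\le t_l\le2$.

Fix $x$. Write
$$\mu=\mathbb E[g_\eta(x,\xi)\mid\xi],\qquad\varphi=f_\xi(\mu),\qquad\delta_l=\varepsilon u_l^{-s/(1+s)}.$$
Since $2^{Ls}\ge\varepsilon^{-1-s}$,

$$2^{-lb}\le2^{-ls}\le\varepsilon(\varepsilon/u_l)^s=\delta_l^{1+s}.\tag{A1}$$

*Step 1: one window.* Let $\bar g$ be the average over a window of length $M=2^l$. We claim that

$$\mathbb P(\|\bar g-\mu\|>t\mid\xi)\le C(\delta_l/t)^{1+s}\qquad(t>0).\tag{A2}$$

If $b\ge1$, then (5) and Chebyshev's inequality give the bound $CV_b(M)/(Mt^2)$. This proves (A2), because $V_b(M)\le V_b(2^L)\le C\varepsilon^22^L$.

If $b<1$, then by (A1) it suffices to prove the bound $CM^{-b}t^{-1-b}$. This is trivial unless $1/M\le t\le2$. In that range, cut the window into pieces of length $q=\lceil Mt\rceil\le2Mt$. Conditionally on $\xi$, couple the odd pieces and the even pieces.

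The coupling changes the average by at most $4Bq^{-b}$ in expected norm. By (5) and independence within each parity, the coupled, centered average has second moment at most $Cq^{1-b}/M$. By the inequalities of Markov and Chebyshev, the probability in (A2) is at most
$$C\frac{q^{-b}}t+C\frac{q^{1-b}}{Mt^2}\le CM^{-b}t^{-1-b}.$$

*Step 2: the median.* Let $e_l=|Y_l-\varphi|\le2$. If $e_l>t$, then at least two of the three windows satisfy $\|\bar g-\mu\|>t$. Any two windows are more than $2^l$ apart. Applying Definition 5.1 and (A2) conditionally on $\xi$ gives
$$\mathbb P(e_l>t)\le C(\delta_l/t)^{2+2s}+3B2^{-ls}.$$
Since $2+2s>2$, integration gives, for $0<t\le2$,

$$\mathbb E\min\{e_l,t\}^2\le C(\delta_l^2+t^22^{-ls}),\qquad \mathbb E(e_l-t)_+\le C(\delta_l^{2+2s}t^{-1-2s}+2^{-ls}).\tag{A3}$$

Replacing $e_l$ by $e_{l-1}$ on the left changes only the constants.

*Step 3: clipping and bias.* For $l\ge1$,
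$$|Z_l-\varphi|\le\max\{e_l,\ |Z_{l-1}-\varphi|-t_l\}.$$
This is clear if $Z_l=Y_l$. Suppose instead that $Z_l=Z_{l-1}+t_l<Y_l$. If $Z_l\ge\varphi$, the error is at most $e_l$. If $Z_l<\varphi$, it equals $|Z_{l-1}-\varphi|-t_l$. The remaining case is symmetric.

Put $D_l=\sum_{k=1}^l(e_{k-1}-t_k)_+$ and $D=D_L$. Induction gives

$$|Z_l-\varphi|\le e_l+D_l\le e_l+D.\tag{A4}$$

Low levels contribute nothing to $D$, since there $t_l=2$. At a high level,
$$\delta_l^{2+2s}t_l^{-1-2s}=\varepsilon u_l^{3/4-s/2}\le\varepsilon u_l^{1/4}.$$
By (A1) and (A3), and since both series below are geometric,
$$\mathbb ED\le C\varepsilon\sum_{l\text{ high}}\big(u_l^{1/4}+(\varepsilon/u_l)^s\big)\le C\varepsilon .$$
Also $\delta_L=\varepsilon$, so $\mathbb Ee_L\le\varepsilon+\mathbb E(e_L-\varepsilon)_+\le C\varepsilon$. The bias bound now follows from (A4) and $\mathbb E\varphi=F(x)$.

*Step 4: variance and cost.* For $l\ge1$, (A4) gives
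$$|\Delta_l|=\min\{t_l,|Y_l-Z_{l-1}|\}\le\min\{t_l,e_l+e_{l-1}+D\}.$$
Using (A3) and $\min\{t_l,D\}^2\le t_lD$, we obtain
$$\mathbb E\Delta_l^2\le C(\delta_l^2+\varepsilon t_l+t_l^22^{-ls}).$$
This also holds for $l=0$, because $t_0=2$. After multiplication by $u_l/\varepsilon^2$, the three terms are bounded as follows.

- The first equals $u_l^{(1-s)/(1+s)}\le u_l^{(1-s)/4}\le w_l^2$.
- The second equals $2u_l/\varepsilon$ at low levels and $u_l^{1/4}$ at high levels. In both cases it is at most $2w_l^2$.
- By (A1), the third is at most $4(u_l/\varepsilon)^{1-s}\le4w_l^2$ at low levels. At high levels it is at most the second, because there $t_l\le1$ and $2^{-ls}\le\varepsilon$.

Thus $\mathbb E\Delta_l^2\le C\varepsilon^2w_l^2/u_l$ and $t_l\le2\varepsilon w_l^2/u_l$. The choice of $n_l$ gives $\sum_lw_l^2/(u_ln_l)\le1$. Therefore
$$\mathbb EG\le C\varepsilon^2,\qquad\sum_lt_l/n_l\le2\varepsilon .$$
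Each $\Delta_l^2$ is at most $2t_l$ and is $4t_l$-Lipschitz. Hence $G/(8\varepsilon)$ is bounded by $1$ and is 1-Lipschitz.

Finally, $\sum_ln_l2^l\le(\bar w^2+2)2^L$. If $b<1$, then $\bar w$ is a sum of two geometric series with terms at most $1$, so $\bar w\le C$. If $b\ge1$, then $\bar w=L+1\le C\log(1/\varepsilon)$. This gives the cost bound. ∎

**Proof of Lemma 6.3.** Let $\zeta_j(x)$ be the average of $h(x,\cdot)-\mathbb Eh(x,W)$ over block $j$.

*Step 1: independent blocks.* First consider $r$ independent blocks, each with the law of $(W_1,\dots,W_n)$. We show that

$$\mathbb E\sup_x\sum_{j=1}^r|\zeta_j(x)|\le C_1r\varepsilon.\tag{A5}$$

Let $q=\lceil\varepsilon^{-1/a}\rceil$. In each of the three cases defining $\Lambda_a$,
$$V_a(q)\le C\varepsilon^2\Lambda_a(\varepsilon),\qquad q\le2\varepsilon\Lambda_a(\varepsilon).$$
Cut every block into pieces of length $q$. Couple its odd pieces and its even pieces, independently across blocks. This changes the left side of (A5) by at most $2Arq^{-a}\le2Ar\varepsilon$.

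Write $\sum_j|\zeta_j|=\max_{\sigma\in\{\pm1\}^r}\sum_j\sigma_j\zeta_j$. Let $S(x,\sigma)$ be the contribution of the coupled pieces of one parity to the signed sum. It is a sum of independent centered terms bounded by $2q/n$. By (5), its variance is at most $CrV_a(q)/n$. For $S(x,\sigma)-S(x',\sigma)$, these two bounds are multiplied by $\|x-x'\|$ and $\|x-x'\|^2$, respectively.

Now chain along $2^{-k}$-nets, $k\ge0$. At step $k$ there are at most $2^r(3\cdot2^k)^{2d}$ choices of a sign vector and a link, and each link has length at most $3\cdot2^{-k}$. Bernstein's maximal inequality gives

$$\mathbb E\sup_{x,\sigma}|S|\le C\sum_{k\ge0}\frac{k+1}{2^k}\Big(\sqrt{\frac{rV_a(q)(d+r)}n}+\frac{q(d+r)}n\Big)\le Cr\Big(\sqrt{\frac{V_a(q)}{\Lambda_a(\varepsilon)}}+\frac q{\Lambda_a(\varepsilon)}\Big).$$

The right side is at most $Cr\varepsilon$, which proves (A5).

Put $\lambda=256C_1\varepsilon$, and call block $j$ *inaccurate at $x$* if $|\zeta_j(x)|>\lambda$. At every $x$, the number of inaccurate blocks is at most
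$$\Psi=\sup_x\sum_j\min\{1,|\zeta_j(x)|/\lambda\}.$$
By (A5), $\mathbb E\Psi\le r/256$. Bounded differences then gives $\mathbb P(\Psi>r/128)\le e^{-cr}$. The same bound holds for fewer than $r$ independent blocks.

*Step 2: one group of blocks.* Return to the actual data, and divide the blocks into 64 groups of $r$ consecutive blocks. Call a group *bad* if, at some $x$, more than $r/32$ of its blocks are inaccurate.

Within a group, couple the odd blocks and the even blocks. By Markov's inequality, more than $r/64$ blocks change with probability at most $64\beta_{\rm out}(n)$. Apply Step 1 to each parity. Since $r/128+r/128+r/64=r/32$, the group is bad with probability at most
$$p_0=2e^{-cr}+64\beta_{\rm out}(n).$$

*Step 3: all groups.* Whether a group is bad depends only on its own rows. Two nonadjacent groups are therefore both bad with probability at most $p_0^2+\beta_{\rm out}(rn)$. Outside the union of these events, of which there are fewer than $64^2$, at most two groups are bad. In that case, at every $x$, at most $2r+64r/32=4r$ of the $64r$ blocks are inaccurate. ∎

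**Proof of Theorem 6.4.** The cost is at most $64rn+5H\sum_ln_l2^l$, and Lemma 6.2 bounds the sum.

Apply Lemma 6.3 to $Z_L$ and to $G/(8\varepsilon)$. Condition on data for which both conclusions hold. By Lemma 6.2, for each $x$, at least $7/8$ of the blocks have both of these properties:

- the block average of $Z_L(x,\cdot)$ is within $C\varepsilon$ of $F(x)$;
- the block average of $G(x,\cdot)$ is at most $C\varepsilon^2$.

Given the data and the chosen block, the mean of $R(x)$ is the first of these averages, because $\sum_l\Delta_l=Z_L$. Its variance is at most the second, because the indices $I_{lk}$ are independent. By Chebyshev's inequality, for a large enough constant $C_2$,
$$\mathbb P\big(|R(x)-F(x)|>C_2\varepsilon\mid\text{data}\big)\le\tfrac18+\tfrac18=\tfrac14.$$
The replicates are independent given the data. Hoeffding's inequality thus gives
$$\mathbb P\big(|\widehat F(x)-F(x)|>C_2\varepsilon\mid\text{data}\big)\le e^{-H/8}.$$

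Take a union bound over an $\varepsilon^2$-net, which has at most $(3/\varepsilon^2)^d\le\varepsilon^{-3d}$ points. The function $\widehat F-F$ is $(2L+3)$-Lipschitz, and $(2L+3)\varepsilon^2\le C\varepsilon$. The bound therefore extends from the net to $\mathbb X$. ∎

**Proof of Corollaries 6.5 and 7.1.** Suppose $\sup_x|\widehat F-F|\le C_0\varepsilon$. Then $|\widehat F^\star-F^\star|\le C_0\varepsilon$, and
$$F(\hat x)\le\widehat F^\star+C_0\varepsilon\le F^\star+2C_0\varepsilon.$$
By the Borel–Cantelli lemma, almost surely these bounds hold for all large $k$. Since $F$ is continuous and $\mathbb X$ is compact, every limit point of $(\hat x_k)$ minimizes $F$, and the distance to the minimizers tends to zero. ∎

**Proof of Theorem 8.1.** Apply Corollary 6.5 with $\varepsilon'=\varepsilon/(2C_0)$. Let $H$ be the least odd integer above $24d\log(1/\varepsilon')+8\log(2/\alpha)$. For a large constant $C$, take
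$$r=\lceil C\log(1/\alpha)\rceil,\qquad n=\big\lceil(1+d/r)\Lambda_a(\varepsilon')+C\alpha^{-1/(2a)}+C\alpha^{-1/a}/r\big\rceil .$$
Then $\tau\le\alpha$. Since $r\alpha^{-1/(2a)}\le C\alpha^{-1/a}$, the cost is at most $C\mathcal T$.

Under geometric mixing, take $a=b=2$ and $n=\lceil(1+d/r)(\varepsilon')^{-2}+C\log(1/\alpha)\rceil$ instead. ∎

### A.2. Lower bounds

Throughout this part, $\varepsilon$ is sufficiently small in terms of $a$ and $b$. The set $\mathbb X$ is the unit ball unless stated otherwise. All instances satisfy Assumption 6.1 with $A=B=1$. We use two constructions.

**Bumps.** For $0<\rho\le1/4$, comparison of volumes gives $K\ge(2\rho)^{-d}$ points $x_k$ in the unit ball at mutual distance at least $2\rho$. Put
$$\phi_k(x)=(\rho-\|x-x_k\|)_+,\qquad O_k=\{\phi_k>0\},\qquad\Phi(x,\omega)=\sum_{k=1}^K\omega_k\phi_k(x).$$
The sets $O_k$ are disjoint. For $\omega\in[-1,1]^K$, the function $\Phi(\cdot,\omega)$ is 1-Lipschitz and bounded by $\rho$.

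**Interval processes.** Let each integer interval of length $\ell\le Q$ be present independently with probability $p_\ell$. Each present interval carries an independent mark whose law depends only on $\ell$. Let $X_j$ be a fixed function of the present intervals that cover $j$, through their marks and their positions relative to $j$. Then $(X_j)$ is stationary, and

$$\beta(k)\le3\sum_{\ell>k}\ell p_\ell.\tag{A6}$$

To prove this, delete all intervals that contain both $0$ and $k$. The modified past $(X_j)_{j\le0}$ and future $(X_j)_{j\ge k}$ are independent. The deletion has an effect with probability at most $\sum_{\ell>k}\ell p_\ell$. So the joint law and each of the two marginals move by at most this amount in total variation, which gives (A6).

**Proof of Theorem 8.2.** It suffices to prove each of the three terms separately. Steps 1 and 2 bound the number $N$ of rows that a method must be allowed to read. In those steps the inner samples are constant, and $f(y)=\operatorname{med}\{-1,y,1\}$.

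*Step 1: $N\ge c(d+\log(1/\alpha))\Lambda_a(\varepsilon)$.* Take $\rho=1/4$, so that $K\ge2^d$, and let $g_\eta(x,\xi)=-\Phi(x,\xi)$.

Generate the contexts by an interval process with $p_\ell=\kappa\ell^{-2-a}$ for $\ell\le Q$. Choose $\kappa=\kappa(a)$ so small that, for every $Q$, we have $\sum_\ell\ell p_\ell\le1/2$ and (A6) is at most $k^{-a}$. Marks lie in $\{\pm1\}^K$ and have independent coordinates. Under $P_0$, all coordinates are fair. Under $P_k$, coordinate $k$ instead has mean $\theta_\ell=\ell/(2Q)$. Let $\xi_i$ be the mark of the covering interval if exactly one interval covers $i$, and let $\xi_i=0$ otherwise.

Under $P_k$ we have $F=-\bar\theta\phi_k$, where
$$\bar\theta\ge\frac12\sum_{\ell\le Q}\ell p_\ell\theta_\ell=\frac{\kappa V_a(Q)}{4Q}.$$
Take $Q=\lfloor c_1\varepsilon\Lambda_a(\varepsilon)\rfloor$ with $c_1=c_1(a)$ small. The sum $V_a(Q)$ has order $Q^{1-a}$, $\log Q$ or $1$, according as $a<1$, $a=1$ or $a>1$. Hence $\bar\theta>4\varepsilon$ and $V_a(Q)/Q\le C\varepsilon$. In particular, every $\varepsilon$-optimal point under $P_k$ lies in $O_k$.

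The first $N$ rows are determined by the intervals that meet $\{1,\dots,N\}$. The symmetrized Kullback–Leibler divergence between a fair sign and a sign of mean $\theta\le1/2$ is $\frac\theta2\log\frac{1+\theta}{1-\theta}\le2\theta^2$. So the symmetrized divergence between the laws of these rows under $P_k$ and $P_0$ is at most

$$\sum_{\ell\le Q}2(N+\ell)p_\ell\theta_\ell^2\le\frac{\kappa(N+Q)V_a(Q)}{2Q^2}\le C\Big(\frac N{\Lambda_a(\varepsilon)}+\varepsilon\Big).\tag{A7}$$

Since the $O_k$ are disjoint, some $k$ satisfies $y_0:=P_0(\hat x\in O_k)\le1/K$. A successful method has $y_1:=P_k(\hat x\in O_k)\ge1-\alpha$. By data processing, the same divergence is at least
$$(y_1-y_0)\log\frac{y_1(1-y_0)}{y_0(1-y_1)}\ge\frac14\log\frac{3K}{8\alpha}\ge\frac18\log\frac K\alpha,$$
where the last step uses $K/\alpha\ge8$. Comparison with (A7) proves the claim for small $\varepsilon$.

*Step 2: $N\ge c\alpha^{-1/a}$.* Let $g_\eta(x,\xi)=\xi x^{(1)}$, where $x^{(1)}$ is the first coordinate of $x$. On the instance $\xi_i\equiv-1$, a successful method returns $\hat x^{(1)}>0$ with probability at least $3/4$.

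For a second instance, use intervals of the single length $2N$, each present with probability $\frac14(2N)^{-1-a}$. Let $\xi_i=-1$ if $i$ is covered, and $\xi_i=1$ otherwise. By (A6), $\beta_{\rm out}(k)\le k^{-a}$. Since $\mathbb E\xi\ge1/2$, no point with $x^{(1)}>0$ is $\varepsilon$-optimal.

There are $N+1$ intervals of length $2N$ containing $\{1,\dots,N\}$. So with probability at least $cN^{-a}$, the first $N$ rows coincide with those of the first instance. On that event the method fails with probability at least $3/4$. Hence $\alpha\ge cN^{-a}$.

*Step 3: instances for the inner term.* Let $b<1$. Put
$$\pi=8\varepsilon,\qquad Q=\lfloor(6\pi)^{-1/b}\rfloor,$$
and define $p$ by $1-(1-p)^Q=\pi$. Then $Qp\le2\pi$, so

$$p\le C/\Lambda_b(\varepsilon).\tag{A8}$$

Inner streams use intervals of the single length $Q$, each present with probability $p$. For $k<Q$, the bound (A6) is at most $6\pi\le Q^{-b}\le k^{-b}$. For $k\ge Q$ it vanishes. Let $\eta_j$ display the mark of the latest-starting interval that covers $j$, with $\eta_j=0$ if there is none.

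Consider a successful method of cost at most $T$. Take bumps with $\rho=\pi$, and let $J=\lceil4T^2/\alpha\rceil$. The rows are independent, and $\xi=(\omega,z)$ is uniform on $\{0,1\}^K\times\{1,\dots,J\}$. An instance is specified by an index $k\le K$ and a table of signs $\sigma\in\{\pm1\}^J$:

- If $\omega_k=0$, the marks are independent fair signs, so the stream has mean $0$.
- If $\omega_k=1$, every mark equals $\sigma_z$, so the stream has mean $\sigma_z\pi$.

Set
$$g_\eta(x,\xi)=\tfrac12\big(\eta+\Phi(x,\omega)\big),\qquad f(y)=\operatorname{dist}(y,\pi\mathbb Z).$$
Since $0\le\Phi\le\pi$, the value of $f$ at the conditional mean is $\Phi/2$ if $\omega_k=0$, and $(\pi-\Phi)/2$ if $\omega_k=1$. Averaging over $\omega$ gives
$$F(x)=\tfrac14\big(\pi-\phi_k(x)\big).$$
As $\pi/4=2\varepsilon$, every $\varepsilon$-optimal point lies in $O_k$.

*Step 4: identifying $k$ is expensive.* Draw $k$ and $\sigma$ uniformly. Two of the first $T$ labels $z_i$ coincide with probability at most $\alpha/4$. Otherwise the signs $\sigma_{z_i}$ are independent and fair. Consider, then, the experiment in which every row receives a fresh fair sign. In this experiment the method misses $O_k$ with probability at most $5\alpha/4$.

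We generate the experiment from $k$ and an independent seed $U$. The seed contains the contexts, the interval positions, independent fair marks, and the method's own randomness. It determines two candidate streams for each row. The first keeps the independent marks. The second gives every interval the mark of the first interval displayed in that row. That mark is a fair sign independent of the positions, so both candidates have the required laws. The bit $\omega_{ik}$ selects the candidate observed in row $i$.

Call the reading of $\eta_{ij}$ a *hit* if $j$ is the first time, among $j\ge2$, at which an interval of row $i$ starts. Two facts hold.

**(H1)** The two candidates of a row agree before its hit. Indeed, all intervals have the same length, so until then only the latest interval starting at a time $\le1$ can be displayed.

**(H2)** Given $k$ and all earlier readings and hits, the next reading is a hit with probability at most $2p$. Indeed, earlier readings of row $i$ depend only on intervals that start before $j$, and the rows are independent. So the probability is in fact at most $p$.

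Let $\nu$ be the number of hits. By (H2),
$$\mathbb E\nu\le2pT,\qquad\mathbb P(\nu=0)\ge(1-2p)^T.$$
By (H1), once $U$ is fixed, the run is a binary decision tree in $k$. It branches only at hits, and a hit in row $i$ branches on the bit $\omega_{ik}$.

In particular, the event $\{\nu=0\}$ depends only on $U$, and on this event the output does not depend on $k$. Therefore
$$\tfrac12(1-2p)^T\le(1-1/K)\,\mathbb P(\nu=0)\le\tfrac54\alpha .$$
Since $\frac52\alpha\le\alpha^{1/3}$ for $\alpha\le1/4$, it follows that $pT\ge c\log(1/\alpha)$.

Next suppose $K\ge16$, and let $h=\lfloor\frac12\log_2K\rfloor$. The tree has at most $2^h$ leaves of depth at most $h$, and each leaf is correct for at most one $k$. Hence
$$\tfrac{11}{16}\le\mathbb P(\hat x\in O_k)\le\frac{2^h}K+\mathbb P(\nu>h)\le\frac14+\frac{2pT}h .$$
This gives $pT\ge c\log K$. For $K<16$, the previous bound already implies this. Combining the two bounds with (A8), for every $K\ge2$,

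$$T\ge c\,\Lambda_b(\varepsilon)\log(K/\alpha).\tag{A9}$$

Here $K\ge(16\varepsilon)^{-d}$, which proves the third term.

*Step 5: comparison with (2).* If $b<1$, the lower bound is $c\mathcal T$. If $b\ge1$, the last term of (2) is at most $(d+\log\frac1\alpha)\varepsilon^{-2}\log^4\frac1\varepsilon$, and the power $4$ can be replaced by $3$ when $b>1$. For $a<1$, this is at most a constant times the first term of (2). For $a\ge1$, it gives the stated logarithmic factors. ∎

**Proof of Proposition 8.3.** Keep $\pi$, $Q$ and $p$ from Step 3 above.

(i) Step 1 gives $N\ge cd\Lambda_a(\varepsilon)$. To bound $M$, take independent rows in which $\eta_j$ is the indicator that $j$ is covered. Let $\mathbb X=\{0,v\}$ for a unit vector $v$, and set
$$g_\eta(0,\xi)=\pi/4,\qquad g_\eta(v,\xi)=\eta-\pi,\qquad f(y)=\min\{|y|,1\}.$$
Then $F(0)=2\varepsilon$ and $F(v)=0$.

Suppose $M\le1/(16p)$. A row has a nonzero entry among its first $M$ samples with probability at most $\pi+Mp\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the rows show only zeros. Then (3) is at least $\pi/2$ at $v$ and equals $\pi/4$ at $0$, so SAA returns $0$ and fails. Hence $M>1/(16p)\ge c\Lambda_b(\varepsilon)$.

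(ii) Use the contexts and sign tables of Step 3, now with $\rho=1/4$ and $K\ge2^d$. Let $I_j$ be the indicator that $j$ is covered. Put $\eta_j=\sigma_z$ if $\omega_k=1$, and $\eta_j=\sigma_z(-1)^{I_j}$ if $\omega_k=0$. Set
$$g_\eta(x,\xi)=\eta\sqrt{\tfrac12-\Phi(x,2\omega-\mathbf 1)},\qquad f(y)=\tfrac12\min\{y^2,1\}.$$
The radicand lies in $[1/4,3/4]$, so Assumption 6.1(a) holds. The squared mean of the stream is $1$ if $\omega_k=1$, and $(1-2\pi)^2$ otherwise. Hence
$$F(x)=\text{const}-\pi(1-\pi)\phi_k(x),$$
and every $\varepsilon$-optimal point again lies in $O_k$.

Repeat Step 4 with the candidate streams $\chi_i$ and $\chi_i(-1)^{I_j-I_1}$, where $\chi_i$ is a fair sign included in the seed. Define the hit of a row as the first $j\ge2$ for which an interval starts at $j$ or at $j-Q$.

Before the hit we have $I_j=I_1$, which gives (H1). Until then, the history reveals about this stream only $\chi_i$ and the absence of certain intervals. Each of the two intervals that could cause a hit at the next reading is thus present with conditional probability at most $p$, which gives (H2). So (A9) holds with $K\ge2^d$. ∎
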